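# A short proof of the Hölder error bound for affine variational inequalities with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Zhang and Ren showed that an affine variational inequality with second-order cone constraints has a local Hölder error bound, with an exponent controlled by the dimensions, when the constraint matrix has full row rank. We give a short proof that quotes no error bound and no Łojasiewicz inequality. Its two external tools are the curve selection lemma and Bézout's inequality. For a solvable problem in $n$ variables satisfying the rank condition, the bound holds on every compact set with exponent $1/(5^{n+1}+1)$. Without the rank condition, it holds with exponent $1/(5^{n+m+1}+1)$, where $m$ is the number of rows.

*Keywords:* Hölder error bound; Variational inequality; Second-order cone; Critical value

## 1. Introduction

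An error bound converts a computable residual into an estimate of the distance to the solution set, and so leads to convergence rates for iterative methods. For affine variational inequalities (AVIs) over polyhedra, Luo and Tseng (1992) [10] obtained a local Lipschitz bound and applied it to matrix splitting. With second-order cone (SOC) constraints, Lipschitz bounds need additional hypotheses; see [3,14].

The problem studied here is to find $x^*\in X$ such that

$$
\langle x-x^*,\,Mx^*+q\rangle\ge 0\qquad \forall x\in X:=\{x\in\mathbb R^n\mid Ax-b\in Q\}. \tag{1}
$$

Here $M\in\mathbb R^{n\times n}$ is arbitrary, $A\in\mathbb R^{m\times n}$, and $Q=\prod_{i=1}^pQ_{m_i+1}$ is a product of cones $Q_{m_i+1}=\{(y_0;\bar y)\in\mathbb R\times\mathbb R^{m_i}\mid \|\bar y\|\le y_0\}$. Write $X^*$ for the solution set, $[\cdot]_X$ for the projection onto $X$, and $\mathbf d$ for the Euclidean distance. Put

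$$
r(x)=\|x-[x-Mx-q]_X\|,\qquad \tau_n=\frac1{5^{n+1}+1}.
$$

Guo, Zhang and Ren (2017) [3] proved that, if $A$ has full row rank, then Problem (1) has a local Hölder error bound whose exponent is controlled by the dimensions. We reprove this in the following form (Theorem 4.1): if $A$ has full row rank and $X^*\ne\emptyset$, then on every compact set

$$
\mathbf d(x,X^*)\le c\,r(x)^{\tau_n}
$$

for some constant $c$. The separate sufficient condition for a Lipschitz bound in [3] is not treated here.

The proof in [3] relies on the error bounds of Li, Mordukhovich and Pham (2015) [9] and of these authors with Nghia [8]. Those are derived from nonsmooth Łojasiewicz inequalities, which in turn rest on the effective gradient inequality of D'Acunto and Kurdyka (2005) [2]. Kurdyka and Spodzieja (2014) [7] also build on [2], while Basu and Mohammad-Nezhad [1] use effective quantifier elimination. The sharper estimates of Kollár (1999) [6] and of Yi, Li and Pong (2026) [15] require an isolated zero and convexity, respectively. Problem (1) need have neither property.

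We replace the chain through [8,9] and [2] by one count. For a nonnegative quartic $f$ in $N$ variables, the polynomial $tf-\|\nabla f\|^2$ has at most $5^N$ complex critical values for each $t$. A failure of the required gradient inequality would produce one more. The argument needs no subdifferentials, generic perturbations or quantifier elimination, and it allows nonisolated critical points.

The closest idea we know is that of Osińska-Ulrych, Skalski and Spodzieja [12], who use Lagrange multipliers to study the algebraic relation between $f$ and $\|\nabla f\|^2$. Comparing orders along an arc is a classical device for gradient inequalities. The passage to a sum of squares appears in [7,9], and the minimization in Lemma 3.2 is the usual Ekeland-type argument, going back to Ioffe [5]. We have not seen the count in Lemma 3.1 elsewhere.

For a quadratic system with $N$ variables, $\ell$ inequalities and $\ell'$ equations, the exponent of [9] is

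$$
1/\min\{3\cdot6^{N+\ell+\ell'-1},\ 2\cdot 9^{N+\ell-1}\};
$$

see also [1, (2.7)]. Our $\tau_n$ is larger, and hence better, whenever $N\ge n$ and $\ell\ge2$. The usual quadratic description of a single cone already has two inequalities. We compare with [9] because the part of [3] available to us announces the theorem and its method but does not contain its formula for the exponent.

Section 2 gives two examples that limit what can be proved. Section 3 treats quadratic systems. Section 4 deduces the theorem and then removes the rank condition, and Section 5 concludes.

## 2. Two examples for AVIs with SOC constraints

The examples are not used in the proofs. In both, $A$ has full row rank. The first shows that the restriction to a compact set cannot be replaced by smallness of $r(x)$.

**Example 2.1.** Let $A=I$, $b=0$, $Q=Q_3$, $M=0$ and $q=(1,-1,0)$. Then $X^*=\{(s,s,0)\mid s\ge0\}$. The vectors

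$$
x^k=k^2\left(1,\cos\tfrac1k,\sin\tfrac1k\right),\qquad u^k=\left(1,-\cos\tfrac1k,-\sin\tfrac1k\right)
$$

are orthogonal elements of $Q$, so $x^k=[x^k-u^k]_X$. Hence $r(x^k)\le\|u^k-q\|\to0$, whereas $\mathbf d(x^k,X^*)\ge k^2\sin\frac1k\to\infty$.

The second adapts the familiar repeated-squaring example (see [1,6]). It shows that an exponent depending only on $n$ must decay exponentially.

**Example 2.2.** Let $Q=(Q_3)^p$, and let $y\in\mathbb R^{3p}$ have blocks $(\alpha_i,\beta_i,\gamma_i)$. Write the $2p$ equations

$$
\alpha_i+\beta_i=1,\qquad \alpha_i-\beta_i=\gamma_{i+1}\qquad(i=1,\dots,p;\ \gamma_{p+1}:=0)
$$

as $Ey=\xi$. For $x=(y,\mu)\in\mathbb R^{3p}\times\mathbb R^{2p}$, set $Ax-b=y$ and $Mx+q=(0,Ey-\xi)$. Then $X^*=\{(y,\mu)\mid y\in Q,\ Ey=\xi\}$. On this nonempty set $\gamma_i^2\le\gamma_{i+1}$, so every $\gamma_i$ vanishes.

For $i\le p$, take $\gamma_i=\varepsilon^{2^{i-1}}$, $\alpha_i=(1+\gamma_i^2)/2$ and $\beta_i=(1-\gamma_i^2)/2$, and let $\mu=0$. Then $r(x)=\varepsilon^{2^p}$ and $\mathbf d(x,X^*)\ge\varepsilon$. Letting $\varepsilon\downarrow0$ excludes every exponent above $2^{-p}=2^{-n/5}$.

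## 3. A local Hölder error bound for quadratic systems

### 3.1. Preliminary

We use two classical facts.

**Curve selection lemma** [11, Lemma 3.1]. *Let $T\subset\mathbb R^N$ be defined by finitely many polynomial equations and strict polynomial inequalities, and let $\bar w$ lie in its closure. Then there is a curve $\gamma$, real analytic near $0$, with $\gamma(0)=\bar w$ and $\gamma(s)\in T$ for all small $s>0$.*

**Bézout's inequality** [4]. *The common zero set in $\mathbb C^N$ of $N$ polynomials of degree at most $\delta$, where $\delta\ge1$, has at most $\delta^N$ irreducible components, counting those of all dimensions.*

A polynomial is constant on each irreducible component of its complex critical set. Indeed, the regular points of the component form a dense connected manifold on which the differential vanishes. Therefore:

$$
\text{a polynomial of degree at most }6\text{ on }\mathbb C^N\text{ has at most }5^N\text{ critical values.} \tag{2}
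$$

Throughout this section, $D=5^{n+1}$ and $\tau=\tau_n=1/(D+1)$.

### 3.2. A gradient inequality

**Lemma 3.1.** *Let $h$ be a nonnegative polynomial of degree at most $4$ on $\mathbb R^n$, and let $R>0$. There is $\varepsilon>0$ such that*

$$
\|\nabla h(x)\|^2\ge\big(h(x)/2\big)^{2-\tau}\qquad\text{whenever }\|x\|\le R\text{ and }h(x)\le\varepsilon. \tag{3}
$$

**Proof.** For $w=(x,y)\in\mathbb R^n\times\mathbb R$, put

$$
f(w)=h(x)+(\|w\|^2-R^2)^2,\qquad L_t=tf-\sum_{i=1}^{n+1}(\partial_if)^2 .
$$

By (2), we may choose $\eta>0$ such that $f$ has no critical value in $(0,\eta]$. The set $W=\{w\mid f(w)\le\eta\}$ is compact. We claim that

$$
L_t\le t^{2+1/D}\quad\text{on }W\quad\text{for all small }t>0. \tag{4}
$$

This implies the lemma. Let $\|x\|\le R$ with $h(x)>0$ small, and take $w=(x,\sqrt{R^2-\|x\|^2})$ and $t=(h(x)/2)^{1-\tau}$. Then $f(w)=h(x)$, $\nabla f(w)=(\nabla h(x),0)$ and $t^{1+1/D}=h(x)/2$. So (4) gives

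$$
\|\nabla h(x)\|^2\ge th(x)-t^{2+1/D}=(h(x)/2)^{2-\tau}.
$$

Suppose now that (4) fails.

*Step 1: an arc of critical points.* There are $t_j\downarrow0$ and maximizers $w_j$ of $L_{t_j}$ on $W$ with $L_{t_j}(w_j)>t_j^{2+1/D}$. We may assume that $w_j\to\bar w\in W$. Since $\|\nabla f(w_j)\|^2<t_j\eta$, we have $\nabla f(\bar w)=0$, and hence $f(\bar w)=0$ by the choice of $\eta$. For large $j$, the point $w_j$ is therefore interior to $W$, and $(t_j,w_j)$ satisfies

$$
t>0,\qquad \nabla L_t(w)=0,\qquad L_t(w)>t^{2+1/D}. \tag{5}
$$

As $D$ is odd, the last condition is the polynomial inequality $L_t(w)^D>t^{2D+1}$. Curve selection gives an analytic arc $(t(s),w(s))$ that starts at $(0,\bar w)$ and satisfies (5) for small $s>0$. After an analytic change of parameter, $t(s)=s^k$ for an integer $k\ge1$.

*Step 2: the order of the critical value.* Write

$$
v(s):=L_{s^k}(w(s))=c\,s^a+O(s^{a+1}),\quad c>0,\qquad\text{and}\qquad \varphi(s):=f(w(s)).
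$$

For small $s>0$ we have $0<v(s)\le s^k\varphi(s)$. Also $\varphi(0)=0$, so $\varphi$ vanishes at $0$ to a finite order $\nu\ge1$, and $a\ge k+\nu$. The chain rule and $v(s)>0$ give

$$
\varphi'(s)^2\le\|w'(s)\|^2\,\|\nabla f(w(s))\|^2\le\|w'(s)\|^2\,s^k\varphi(s).
$$

Comparing orders, $2(\nu-1)\ge k+\nu$. Thus $\nu>k$ and $a>2k$. On the other hand, (5) gives $a\le k(2+1/D)$. Hence

$$
\theta:=a/k-2\in(0,1/D].
$$

*Step 3: too many critical values.* The power series identity $\nabla L_{s^k}(w(s))=0$ also holds for small complex $s$. Let $\zeta=e^{2\pi\mathrm i/k}$. Since $(\zeta^js)^k=s^k$, all the numbers $v(\zeta^js)$ are critical values of the same polynomial $L_{s^k}$. Moreover,

$$
\lim_{s\downarrow0}\frac{v(\zeta^js)}{s^a}=c\,e^{2\pi\mathrm ij\theta},\qquad j=0,1,\dots,D-1.
$$

These limits are distinct, because the numbers $j\theta$ are distinct points of $[0,1)$. So $L_{s^k}$ has $D$ distinct nonzero critical values for small $s>0$.

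It also has the critical value $0$, since both $L_t$ and $\nabla L_t=t\nabla f-2(\nabla^2f)\nabla f$ vanish at $\bar w$. A polynomial of degree at most $6$ in $n+1$ variables thus has at least $5^{n+1}+1$ critical values, contrary to (2). ∎

### 3.3. From the gradient to the distance

**Lemma 3.2.** *Let $g=(g_1,\dots,g_\ell)$ consist of polynomials of degree at most $2$ on $\mathbb R^n$, and suppose that $S=\{x\mid g(x)\le0\}$ is nonempty. For every compact $K\subset\mathbb R^n$ there is $c>0$ such that*

$$
\mathbf d(x,S)\le c\,\|[g(x)]_+\|^{\tau_n}\qquad\forall x\in K,
$$

*where $[\cdot]_+$ is the componentwise positive part.*

**Proof.** Choose $R>0$ with $\|x\|+\mathbf d(x,S)\le R$ on $K$. The function $h=\|[g]_+\|^2$ is $C^1$. At any point $x$, its value and gradient equal those of the polynomial $\sum_{j\in J}g_j^2$, where $J=\{j\mid g_j(x)>0\}$. There are finitely many sets $J$, so Lemma 3.1 yields (3) for this $h$ and some $\varepsilon>0$. Consequently, $\psi=h^{\tau/2}$ satisfies

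$$
\|\nabla\psi(u)\|\ge\tfrac\tau2\,2^{\tau/2-1}>\tfrac\tau4\qquad\text{if }\|u\|\le R\text{ and }0<h(u)\le\varepsilon. \tag{6}
$$

Let $x\in K$. If $h(x)>\varepsilon$, then $\mathbf d(x,S)\le R\varepsilon^{-\tau/2}\psi(x)$. Otherwise, let $u$ minimize the coercive function $\psi+\frac\tau4\|\cdot-x\|$ on $\mathbb R^n$. Comparison with $x$ and with a point of $S$ nearest to $x$ gives

$$
\psi(u)+\tfrac\tau4\|u-x\|\le\min\{\psi(x),\ \tfrac\tau4\mathbf d(x,S)\}.
$$

In particular, $h(u)\le\varepsilon$ and $\|u\|\le R$. If $h(u)>0$, minimality would give $\|\nabla\psi(u)\|\le\tau/4$, contradicting (6). Hence $u\in S$, and $\mathbf d(x,S)\le\|u-x\|\le\frac4\tau\psi(x)$. ∎

## 4. A local Hölder error bound for AVIs with SOC constraints

### 4.1. The full row rank case

Define

$$
G=\{(z,u)\mid z\in X,\ \langle y-z,u\rangle\ge0\ \ \forall y\in X\},\qquad e(x)=x-[x-Mx-q]_X .
$$

Then $x\in X^*$ exactly when $(x,Mx+q)\in G$. The variational characterization of the projection says that

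$$
\big(x-e(x),\ Mx+q-e(x)\big)\in G\qquad\forall x\in\mathbb R^n. \tag{7}
$$

**Theorem 4.1.** *Suppose that $A$ has full row rank and $X^*\neq\emptyset$. For every compact $K\subset\mathbb R^n$ there is $c>0$ such that*

$$
\mathbf d(x,X^*)\le c\,r(x)^{1/(5^{n+1}+1)}\qquad\forall x\in K.
$$

**Proof.** Put $B=(AA^T)^{-1}A$. Since $X+\ker A=X$, any $(z,u)\in G$ has $u\perp\ker A$, that is, $u=A^TBu$. For such $u$,

$$
\langle y-z,u\rangle=\langle(Ay-b)-(Az-b),\,Bu\rangle ,
$$

and $Ay-b$ runs through all of $Q$ as $y$ runs through $X$. Since $Q$ is a self-dual cone, it follows that $G$ is described by

$$
u=A^TBu,\qquad Az-b\in Q,\qquad Bu\in Q,\qquad\langle Az-b,Bu\rangle=0.
$$

Write each equation as two inequalities, and each condition $\|\bar y\|\le y_0$ as $-y_0\le0$ and $\|\bar y\|^2-y_0^2\le0$. Then $G=\{(z,u)\mid\Gamma(z,u)\le0\}$ for a polynomial map $\Gamma$ of degree at most $2$. Thus $X^*=\{x\mid g(x)\le0\}$, where $g(x)=\Gamma(x,Mx+q)$.

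The map $e$ is bounded on $K$, and $\Gamma$ is Lipschitz on bounded sets. By (7), there is $\kappa>0$ with

$$
\|[g(x)]_+\|\le\big\|\Gamma(x,Mx+q)-\Gamma\big(x-e(x),Mx+q-e(x)\big)\big\|\le\kappa\,r(x)\qquad\forall x\in K. \tag{8}
$$

Lemma 3.2 completes the proof. ∎

### 4.2. Removing the rank condition

The same argument applies to any $A$ if multipliers are kept as variables.

**Theorem 4.2.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, and suppose that $X^*\ne\emptyset$. For every compact $K\subset\mathbb R^n$ there is $c>0$ such that*

$$
\mathbf d(x,X^*)\le c\,r(x)^{1/(5^{n+m+1}+1)}\qquad\forall x\in K.
$$

**Proof.** We begin with the standard reduction to a face of $Q$. Take $x^\circ$ in the relative interior of $X$, and put $y^\circ=Ax^\circ-b$ and $I=\{i\mid y_i^\circ\in\operatorname{int}Q_{m_i+1}\}$. The subscript $I$ selects the corresponding blocks.

For $i\notin I$, the set $\mathbb R_+y_i^\circ$ is a face of $Q_{m_i+1}$. It contains a relative interior point of $A_iX-b_i$, and so contains that whole set [13, Theorem 18.1]. Hence

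$$
X=\{x\in P\mid A_Ix-b_I\in Q_I\},\qquad P:=\{x\mid A_ix-b_i\in\mathbb R_+y_i^\circ\ \ \forall i\notin I\}.
$$

Here $P$ is a polyhedron containing $x^\circ$, and $y_I^\circ\in\operatorname{int}Q_I$. Under this Slater condition, the normal cones satisfy

$$
N_X(z)=N_P(z)+A_I^TN_{Q_I}(A_Iz-b_I)\qquad\forall z\in X
$$

[13, Theorems 23.8 and 23.9]. Thus $(z,u)\in G$ if and only if some $\lambda$ satisfies

$$
\begin{gathered}
z\in P,\qquad A_Iz-b_I\in Q_I,\qquad\lambda\in Q_I,\qquad\langle\lambda,A_Iz-b_I\rangle=0,\\
\langle y-z,\ u-A_I^T\lambda\rangle\ge0\quad\forall y\in P.
\end{gathered} \tag{9}
$$

If $I=\emptyset$, the terms indexed by $I$ are absent. The last condition need only be checked on finitely many points and directions generating $P$. So (9) is a finite system $\Gamma(z,u,\lambda)\le0$ of degree at most $2$.

Taking $y=x^\circ$ in (9) gives $\langle\lambda,y_I^\circ\rangle\le\langle x^\circ-z,u\rangle$. Since $\lambda\in Q_I$ and $y_I^\circ\in\operatorname{int}Q_I$, the multipliers stay bounded when $(z,u)$ does. Choose a multiplier $\lambda(x)$ for each pair (7) with $x\in K$. The points $(x,\lambda(x))$ then lie in a compact set.

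Put $g(x,\lambda)=\Gamma(x,Mx+q,\lambda)$. The set $S=\{(x,\lambda)\mid g(x,\lambda)\le0\}$ lies in $\mathbb R^N$ with $N\le n+m$, and projects onto $X^*$. As in (8), $\|[g(x,\lambda(x))]_+\|\le\kappa\,r(x)$ on $K$. Lemma 3.2 now gives

$$
\mathbf d(x,X^*)\le\mathbf d\big((x,\lambda(x)),S\big)\le c\,r(x)^{\tau_N}\qquad\forall x\in K.
$$

The assertion follows because $\tau_N\ge\tau_{n+m}$ and $r$ is bounded on $K$. ∎

## 5. Conclusion

The local Hölder error bound for a solvable Problem (1) follows from counting the critical values of $tf-\|\nabla f\|^2$. Full row rank serves only to eliminate the multipliers, which improves the exponent from $\tau_{n+m}$ to $\tau_n$. We do not claim that either exponent is optimal. For $n$ divisible by $5$, the best exponent valid on compact sets for all solvable full row rank problems lies between $1/(5^{n+1}+1)$ and $2^{-n/5}$.
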